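\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bH}{\mathbf H}
\newcommand{\hmin}{h_{\min}}
\newcommand{\mmin}{m_{\min}}
\newcommand{\E}{\mathbb E}
\newcommand{\gm}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\def\inline#1:{\par\vskip 7pt\noindent{\bf #1:}\hskip 10pt}

\title{The Power of Small Coalitions\\ under Polls of Arbitrary Fixed Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex of a network is happy or sad with a proposal, and votes for it if most of the vertices within distance $r$ of it are happy. The proposal passes if most vertices vote for it. For $r=1$, Chebotarev and Peleg found the least number of happy vertices that can pass a proposal on a $d$-regular graph with loops of odd order $n$; it always exceeds $n/4$. We give a closed formula for this number, accurate up to a factor depending only on $r$, for every $r\ge2$ and all odd $n$ and $d\le n$. Its minimum over $d$ has order $n^{1/2}$ for $r=2$, $n^{1/3}$ for $r=3,4$, and $n^{1/4}$ for $5\le r\le20$, and the exponent is asymptotic to $1/\log_2r$.

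More generally, let each vertex poll the balls whose radii belong to a finite set $R$. Up to factors depending only on $R$, explicit linear programs determine both the smallest coalition winning a majority of the votes on a $d$-regular graph and the smallest coalition winning all the votes (a monopoly) on a graph with degrees at most $d$. In particular, the smallest monopolies in general graphs have a rational exponent, computable for every $R$. The lower bounds come from the rate--distortion function of a random voter.
\end{abstract}

\section{Introduction}

\inline Background and motivation:
When voters follow local opinion polls, a minority can win an election. In an arbitrary network, two supporters may be enough~\cite{Peleg02}. Chebotarev and Peleg~\cite{CP} asked how much protection is gained by giving all voters the same number $d$ of symmetric connections. They solved this problem exactly for polls of immediate neighbors: a winning coalition needs more than a quarter of the population, and for moderate $d$ about a quarter can suffice.

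Now suppose that the voters are better informed, and each of them polls everybody within distance $r$. The counting argument behind the bound of one quarter no longer applies, since the balls of a regular graph may have very different sizes. Regularity restricts only one step of a path, while the poll reaches $r$ steps. It is therefore not clear whether regularity gives any protection, or which degrees are the most vulnerable.

Polls of larger radius have been studied since the work of Linial, Peleg, Rabinovich, and Saks~\cite{LPRS}, mainly in general graphs and for coalitions that win \emph{every} poll, called monopolies. The order of the smallest monopoly was found for the set of radii $\{1,\dots,r\}$ in~\cite{LPRS}, and for a single even radius by Bermond, Bond, Peleg, and Perennes~\cite{BBPP}. We give one method that treats both kinds of question, for all degrees and every fixed set of radii.

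\inline Contributions:
Let $n$ and $d\le n$ be odd, and let $r\ge2$. Theorem~\ref{t:single} states that the least size of a coalition winning the two-tier vote with polls of radius $r$ on some $d$-regular graph with loops of order $n$ is, up to a factor depending only on $r$,
\begin{equation}\label{e:F}
F(n,d,r)~=~d\cdot\max\bigg\{1;\ \Big(\frac{n}{d^{\,3+u_k}}\Big)^{1/k},\ k=1,2,\dots\bigg\},
\qquad u_k=\Big\lceil\frac{r-4}{2^k}\Big\rceil .
\end{equation}
Thus the linear lower bound is special to radius one. Nevertheless, at every fixed radius regularity forces a winning coalition to have polynomial size, whereas a bounded size suffices in irregular graphs.

The formula is derived from our main result, Theorem~\ref{t:main}, which concerns an arbitrary finite set $R$ of radii. Up to factors depending only on $R$, it determines the smallest winning coalition on $d$-regular graphs and the smallest monopoly on graphs with degrees at most $d$. In each case, the optimization over graphs reduces to a linear program with $O(\max R)$ variables. The constants in the lower bounds are absolute.

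The idea is to measure how much information about a random voter must be revealed by a vertex within distance $j$ of it. These amounts satisfy linear inequalities in every winning configuration. Conversely, every solution of the inequalities gives the level sizes of a tree from which a winning configuration can be built.

Section~\ref{s:prelim} states the problem and proves the lower bounds. Section~\ref{s:char} contains the constructions and the main theorem. Section~\ref{s:single} solves the program for regular graphs and one radius, and Section~\ref{s:mono} computes some exponents of monopolies in general graphs. Earlier work and remaining questions are discussed in Section~\ref{s:disc}.

\section{Preliminaries}\label{s:prelim}

\subsection{The problem}

We follow the conventions of~\cite{CP}. A graph $G=(V,E)$ has $n$ vertices, no multiple edges, and a loop at every vertex; it need not be connected. Let $B_r(v)$ be the set of vertices at distance at most $r$ from $v$. The degree of $v$ is $|B_1(v)|$, so the loop counts once. For odd $d$, a $d$-regular graph exists on any number of vertices that is at least $d$: arrange them in a circle and join each to the nearest $(d-1)/2$ on either side.

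A \emph{configuration} is a graph with a set $\bH$ of $h$ \emph{happy} vertices; the others are \emph{sad}. Fix a nonempty finite set $R$ of positive integers, and put
\[
s=\min R,\qquad \rho=\max R .
\]
A vertex $v$ is a \emph{proponent} if $|B_r(v)\cap\bH|>\frac12|B_r(v)|$ for every $r\in R$. The configuration is \emph{approving} if it has more than $n/2$ proponents. The set $\bH$ is a \emph{monopoly} if all vertices are proponents.

\begin{problem}\label{pm}
Find the order of magnitude of the following quantities.
\begin{enumerate}
\item[(1)] For odd $n$ and $d\le n$, the least number $\hmin(n,d,R)$ of happy vertices in an approving configuration on a $d$-regular graph of order $n$.
\item[(2)] For any integers $1\le d\le n$, the least size $\mmin(n,d,R)$ of a monopoly in a graph of order $n$ with all degrees at most $d$.
\end{enumerate}
\end{problem}

We write $r$ instead of $\{r\}$ in the last argument. Logarithms are binary unless a base is shown. The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $R$.

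The answers are expressed as follows. A \emph{profile of length $J$} is a real sequence $x=(x_0,\dots,x_J)$ such that
\[
x_0=n,\qquad x_J\ge1,\qquad 1\le x_{j-1}/x_j\le d\quad(1\le j\le J).
\]
One may think of $x_j$ as the number of nodes at height $j$ in a forest with $n$ leaves. For $r\le J$, let $b_r(x)$ be the largest of the numbers
\begin{equation}\label{e:b}
d;\qquad \frac{x_i}{x_j}\quad(0\le i\le j,\ \ 2j-i\le r);\qquad
d\,\frac{x_i}{x_j}\quad(1\le i\le j,\ \ 2j-i\le r-2).
\end{equation}
This will estimate the size of a voter's ball. Define
\begin{equation}\label{e:T}
T(n,d,R)~=~\min_x\ \max_{r\in R}\ x_r\,b_r(x),
\end{equation}
where $x$ ranges over the profiles of length $\rho$ with $x_1=n/d$.

Call a triple of integers $(r,i,j)$ \emph{admissible} if $r\in R$, $0\le i\le j\le i+r$, and $2j-i\le3\rho$. Define
\begin{equation}\label{e:U}
U(n,d,R)~=~\min_x\ \max_{(r,i,j)\text{ admissible}}\ \frac{x_i}{x_j}\,x_{\max\{r,\,2j-i\}},
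\end{equation}
where $x$ ranges over all profiles of length $3\rho$. Both minima are attained. After taking logarithms, \eqref{e:T} and \eqref{e:U} become linear programs.

\subsection{Basic support inequalities}

We use elementary properties of entropy $\Ent$ and mutual information $I$ (see~\cite{CT}). For a positive random variable $Z$, let $\gm{Z}=2^{\E\log Z}$ be its geometric mean.

Let $v$ be a uniformly random element of a nonempty set $P\subseteq V$. For $j\ge0$, define $y_j$ by
\[
\log y_j~=~\min\big\{I(v;w)\ :\ \dist(v,w)\le j\text{ with probability }1\big\}.
\]
The minimum is over all random vertices $w$ jointly distributed with $v$, and it is attained by compactness. This is a rate--distortion function. Clearly, $|P|=y_0\ge y_1\ge\dots\ge1$.

For each pair of vertices at distance at most $j$, fix a walk of length exactly $j$ between them, using loops if needed. If $w$ attains the minimum, we obtain a random walk $v=w_0,w_1,\dots,w_j=w$ that is determined by $(v,w)$. We call it an \emph{optimal walk of length $j$}.

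The first lemma says that a drop in the sequence $y$ forces large balls.

\begin{lemma}\label{l:growth}
Let $w_0,\dots,w_j$ be an optimal walk of length $j$, and let $0\le i\le j$. Then
\begin{equation}\label{e:g1}
y_i/y_j~\le~\gm{|B_{j-i}(w_j)|}.
\end{equation}
If $G$ is $d$-regular, then $y_1\le n/d$ and, for $i\ge1$,
\begin{equation}\label{e:g2}
d\,y_i/y_j~\le~\gm{|B_{j-i+2}(w_j)|}.
\end{equation}
\end{lemma}

\begin{proof}
For any random vertex $u$ with $\dist(v,u)\le i$, the chain rule gives
\[
\log y_i~\le~I(v;u)~\le~I(v;u,w_j)~=~\log y_j+\Ent(u\mid w_j)-\Ent(u\mid v,w_j).
\]
Take $u=w_i$. Since $u\in B_{j-i}(w_j)$, we have $\Ent(u\mid w_j)\le\E\log|B_{j-i}(w_j)|$, which proves~\eqref{e:g1}.

In the regular case, given the walk, choose $u$ uniformly in $B_1(w_{i-1})$. Then $\dist(v,u)\le i$, $u\in B_{j-i+2}(w_j)$, and $\Ent(u\mid v,w_j)=\log d$. This proves~\eqref{e:g2}. Finally, a uniform $u\in B_1(v)$ has $I(v;u)=\Ent(u)-\log d\le\log(n/d)$.
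\end{proof}

In particular, $y_{j-1}/y_j\le d$ whenever all degrees are at most $d$. The second lemma goes in the opposite direction: if a small coalition wins polls in large balls, then the sequence $y$ must drop.

\begin{lemma}\label{l:support}
Let $z$ be a random vertex that is always a proponent and satisfies $\dist(v,z)\le a$. Then for every $r\in R$,
\begin{equation}\label{e:support}
y_{a+r}\,\gm{|B_r(z)|}~<~2h .
\end{equation}
\end{lemma}

\begin{proof}
Given $(v,z)$, choose $u$ uniformly in $B_r(z)\cap\bH$. Then $\dist(v,u)\le a+r$, whence
\[
\log y_{a+r}~\le~I(v;u)~\le~\Ent(u)-\Ent(u\mid v,z)~<~\log h-\E\log\big(|B_r(z)|/2\big).\qedhere
\]
\end{proof}

For instance, let $R=\{1\}$, let $G$ be $d$-regular, and let $P$ be the set of proponents. Taking $z=v$ gives $2h>y_1d\ge|P|$, which is the bound of one quarter. The general bounds are obtained in the same way.

\begin{proposition}\label{p:lowT}
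$\hmin(n,d,R)>\frac18\,T(n,d,R)$.
\end{proposition}

\begin{proof}
Let $P$ be the set of proponents of an approving $d$-regular configuration. An optimal walk of length $j$ satisfies $B_k(w_j)\subseteq B_{j+k}(v)$ for all $k$. Since also $|B_r(v)|\ge d$, Lemma~\ref{l:growth} gives $b_r(y)\le\gm{|B_r(v)|}$, where $b_r(y)$ is defined by~\eqref{e:b}. Lemma~\ref{l:support} with $z=v$ then yields $y_rb_r(y)<2h$ for all $r\in R$.

Put $x_0=n$ and $x_j=\min\{2y_j,\,n/d\}$ for $1\le j\le\rho$. Since $n/(2d)<y_0/d\le y_1\le n/d$, this is a profile with $x_1=n/d$, and $y_j\le x_j\le2y_j$ for all $j$. Hence $x_rb_r(x)\le4y_rb_r(y)<8h$.
\end{proof}

\begin{proposition}\label{p:lowU}
$\mmin(n,d,R)>\frac12\,U(n,d,R)$.
\end{proposition}

\begin{proof}
Let $\bH$ be a monopoly and take $P=V$. Then $(y_0,\dots,y_{3\rho})$ is a profile. For an admissible triple $(r,i,j)$, put $a=\max\{0,\,2j-i-r\}$, so that $a\le j$ and $a+r=\max\{r,2j-i\}$. Take an optimal walk of length $j$. As $(j-a)+(j-i)\le r$, we have $B_{j-i}(w_j)\subseteq B_r(w_a)$. Now \eqref{e:g1} and \eqref{e:support} with $z=w_a$ give $y_{a+r}\,y_i/y_j<2h$.
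\end{proof}

\section{Characterization of the smallest coalitions}\label{s:char}

We now show that both bounds are tight up to constant factors. The two constructions start from the same graph.

\subsection{Layered configurations}

Let $N$ and $J$ be positive integers. Let $g,q,\beta_1,\dots,\beta_J$ be powers of two with $q\ge2$ and $1\le\beta_j\le g$. Put
\[
t_0=1,\qquad t_j=\beta_1\cdots\beta_j,\qquad c_j=\max\{1,\,t_j/q\}.
\]
Note that $c_{j+1}$ divides $gc_j$.

The \emph{layered configuration} $\Gamma$ has the vertices $(j,\pi,\alpha)$, where $j\in\{0,\dots,J\}$ is the \emph{level}, the \emph{position} $\pi$ is a multiple of $t_j$ in $[0,N)$, and $\alpha$ is a residue modulo $c_j$. Besides the loops, for $j<J$ it has the edges from $(j,\pi,\alpha)$ to
\[
\big(j+1,\ \ t_{j+1}\lfloor\pi/t_{j+1}\rfloor,\ \ (g\alpha+\tau)\bmod c_{j+1}\big),\qquad \tau=0,\dots,g-1 .
\]
All vertices of level $j$ are happy if $t_j\ge q$, and sad otherwise. In other words, we take a forest, replace each of its high nodes by $c_j$ happy copies, and connect the copies as in a generalized de Bruijn graph~\cite{II}. A sad level has one vertex at each of its positions, and level $0$ is sad.

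\begin{lemma}\label{l:layer}
The configuration $\Gamma$ has the following properties.
\begin{enumerate}
\item[(1)] Every vertex has at most $2g$ neighbors other than itself. A vertex of level $0$ has exactly $c_1\le g$ of them.
\item[(2)] A happy level $j$ has at most $(N+t_j)/q$ vertices.
\item[(3)] If $a+r\le J$, then the ascending walks of length $r$ from any vertex of level $a$ reach $\min\{g^r,c_{a+r}\}$ vertices of level $a+r$.
\item[(4)] The value $\lfloor\pi/t_j\rfloor$ is constant along any walk within levels $0,\dots,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex has at most $g$ neighbors on the next level. For a vertex of level $0$, the values of $\tau$ cover all residues modulo $c_1$.

The neighbors on level $j$ of a vertex of level $j+1$ occupy at most $\beta_{j+1}\le g$ positions. If level $j$ is sad, each position contributes one neighbor. If it is happy, then $c_{j+1}=\beta_{j+1}c_j$. As $g\alpha+\tau$ runs once through $0,\dots,gc_j-1$, each position contributes at most $gc_j/c_{j+1}=g/\beta_{j+1}$ neighbors. This proves~(1).

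By induction on $r$, the ascending walks from $(a,\pi,\alpha)$ reach exactly the residues $g^r\alpha+\tau$, $0\le\tau<g^r$, modulo $c_{a+r}$, all at one position. This proves~(3). Items (2) and (4) follow directly from the definition.
\end{proof}

In both constructions, $g$ is the power of two with $d/16<g\le d/8$. We choose constants $L$, $K$, and $\varepsilon$, in this order, depending only on $R$.

\subsection{Monopolies with few happy vertices}

\begin{proposition}\label{p:upU}
$\mmin(n,d,R)=O(U(n,d,R))$.
\end{proposition}

\begin{proof}
Let $J=3\rho$, and let $x$ attain the minimum $U$ in~\eqref{e:U}. The triples $(r,0,0)$ show that $U\ge x_r\ge n/d^J$ for $r\in R$. Let $L>\rho$ be a power of two, let $K=L(16L)^J$, and let $\varepsilon>0$ be small. If $U\ge\varepsilon n$, take $n$ happy vertices with loops only. So assume that $U<\varepsilon n$. Then $d>\varepsilon^{-1/J}$, and we may assume $g\ge L$.

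Let $\beta_j$ be the largest power of two not exceeding $\min\{g/L,\,x_{j-1}/x_j\}$. Then
\begin{equation}\label{e:tU}
(16L)^{-J}\,x_i/x_j~\le~t_j/t_i~\le~x_i/x_j\qquad(i\le j).
\end{equation}
Let $q$ be the largest power of two not exceeding $n/(KU)$; for small $\varepsilon$ we have $q\ge2$. Consider $\Gamma$ with $N=n$. Since $t_j\le n$, it has $O(U)$ happy vertices by Lemma~\ref{l:layer}(2), and this is fewer than $n$ for small $\varepsilon$. By~\eqref{e:tU},
\begin{equation}\label{e:cU}
c_j~\ge~t_j/q~\ge~LU/x_j .
\end{equation}
As $U\ge x_s$, all levels from $s$ on are happy.

Take a vertex $z$ of level $a$ and a radius $r\in R$. If $a\ge s+r$, then $B_r(z)$ contains no sad vertices. Otherwise $a+r\le J$, and by Lemma~\ref{l:layer}(3) the ball contains at least $M=\min\{g^r,c_{a+r}\}$ happy vertices.

Suppose that it meets a sad level $i$. Let $j$ be the highest level visited by any walk of length at most $r$ from $z$ to level $i$. Then $j\ge\max\{a,i\}$ and $(j-a)+(j-i)\le r$. Hence $(r,i,j)$ is admissible and $\max\{r,2j-i\}\le a+r$. By Lemma~\ref{l:layer}(4), the ball contains at most $t_j/t_i$ vertices of level $i$. Using \eqref{e:U}, \eqref{e:tU}, and~\eqref{e:cU}, we get
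\[
\frac{t_j}{t_i}~\le~\frac{x_i}{x_j}~\le~\frac{U}{x_{a+r}}~\le~\frac{c_{a+r}}L,
\qquad\text{and also}\qquad
\frac{t_j}{t_i}~\le~\Big(\frac gL\Big)^r~\le~\frac{g^r}L .
\]
There are at most $s<L$ sad levels, so the ball contains fewer than $M$ sad vertices. Thus every vertex is a proponent.

The degrees in $\Gamma$ are at most $2g+1\le d$, and its order is at least $n$. Delete sad vertices, always from the lowest remaining level, until $n$ vertices are left. This preserves the ascending walks from every remaining vertex and adds no sad vertex to any ball. Hence the happy vertices still form a monopoly.
\end{proof}

\subsection{Regular approving configurations with few happy vertices}

To make $\Gamma$ regular, we must add vertices, and the voters will see some of them. The last family of terms in~\eqref{e:b} accounts for this cost, which by~\eqref{e:g2} is unavoidable.

\begin{proposition}\label{p:upT}
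$\hmin(n,d,R)=O(T(n,d,R))$.
\end{proposition}

\begin{proof}
Let $J=\rho$, and let $x$ attain the minimum $T$ in~\eqref{e:T}. Let $L\ge160J$ be a power of two, let $K$ be large, and let $\varepsilon>0$ be small. In this proof, the implied constants do not depend on $K$ or $\varepsilon$.

If $T\ge\varepsilon n$, take any $d$-regular graph with all vertices happy. So assume that $T<\varepsilon n$. Since $T\ge dx_r$ for $r\in R$, it follows that
\begin{equation}\label{e:range}
1\notin R\qquad\text{and}\qquad\varepsilon^{-1/J}<d<\varepsilon n .
\end{equation}
In particular, $J\ge2$, and we may assume $g\ge L$.

\smallskip
1. \emph{The skeleton.} Let $\beta_j$ be the largest power of two not exceeding $\min\{g,\,Lx_{j-1}/x_j\}$. Then
\begin{equation}\label{e:tT}
t_1=g,\qquad t_2\ge Lg>Ld/16,\qquad t_j=\Theta(n/x_j).
\end{equation}
Let $q\ge2$ be the largest power of two not exceeding $n/(KT)$, and let $N=\lceil n/3\rceil$. In $\Gamma$, replace every vertex by two nonadjacent twins with the same level, position, and opinion. Replace every edge other than a loop by the four edges between the corresponding twins. By Lemma~\ref{l:layer}(1), all degrees are now odd and at most $4g+1\le d$. So every vertex lacks an even number of neighbors.

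\smallskip
2. \emph{Regularization.} Split the $2N$ vertices of level $0$, in the order of their positions, into consecutive groups of at least $d$ and fewer than $2d$ vertices. On each group put a $(d-2c_1)$-regular graph with loops. Every vertex of level $0$ now has degree $d$.

Put $t_{J+1}=t_J$. For $1\le j\le J$, partition level $j$ into \emph{families} according to the value $\pi'=t_{j+1}\lfloor\pi/t_{j+1}\rfloor$. Split each family into full groups of $d$ vertices and at most one smaller group. For each group, add a new clique on $d$ vertices, called its \emph{pad}, and give its vertices the position $\pi'$.

Since $d$ is odd, the non-loop edges of a pad split into $d$ matchings of size $(d-1)/2$. Assign a different matching to each vertex of the group. If a vertex lacks $2k$ neighbors, delete $k$ edges of its matching and join it to their endpoints. The degrees in the pad do not change, so the graph becomes $d$-regular. Declare the pads of full groups happy and the other pads sad.

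\smallskip
3. \emph{The order.} A family on a sad level has at most $2g<d$ vertices, so full groups occur only on happy levels. By Lemma~\ref{l:layer}(2) and \eqref{e:tT}, the number of happy vertices, including those in pads, is
\[
h~=~O(n/q)~=~O(KT).
\]
The sad levels other than level $0$ contain at most $2J(N/g+1)$ vertices. The sad pads contain at most $Jd(N/t_2+1)\le n/10+Jd$ vertices. By~\eqref{e:range}, for small $\varepsilon$ the total order, including the $2N$ vertices of level $0$, is at most $n-d$. Add a sad $d$-regular component to make the order exactly $n$.

\smallskip
4. \emph{The polls.} Since $2N>n/2$, it remains to show that every vertex $v$ of level $0$ is a proponent. Fix $r\in R$. We claim that $B_r(v)$ contains $O(b_r(x))$ sad vertices.

Give \emph{rank} $j$ to the vertices of level $j$ and to the pads attached to level $j-1$. An edge changes the rank by at most one. An edge between ranks $j-1$ and $j$ changes the position by less than $t_j$. An edge inside a pad does not change the position, and an edge inside level $0$ changes it by at most $d<16t_1$. Therefore a walk of length at most $r$ from $v$ with highest rank $j$ has $j\le r$ and ends at a position within $16r\,t_{\max\{j,1\}}$ of that of $v$. We count the sad endpoints of such walks for a fixed highest rank $j$ and a fixed final rank $i\le j$.

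\emph{Endpoints on level $i$.} The walk has length at least $2j-i$, so $2j-i\le r$. Each multiple of $t_i$ is the position of at most two sad vertices of level $i$. Hence the number of endpoints is $O(d)$ if $j=0$, and $O(t_j/t_i)=O(x_i/x_j)$ otherwise.

\emph{Endpoints in pads of rank $i$.} Here $i\ge2$, and each multiple of $t_i$ is the position of at most one sad pad of rank $i$. Hence the number of endpoints is $O(d\,t_j/t_i)=O(d\,x_i/x_j)$. If $j=i$, this is $O(d)$. If $j>i$, then after visiting rank $j$ the walk must descend to level $i-1$ in order to enter the pad. Its length is thus at least $j+(j-i+1)+1$, so $2j-i\le r-2$.

In every case the bound is a constant times one of the terms in~\eqref{e:b}. Summing over $i$ and $j$ proves the claim.

On the other hand, $t_r/q=\Omega(KT/x_r)=\Omega(Kb_r(x))$. For large $K$, level $r$ is therefore happy and $c_r=t_r/q\le g^r$. By Lemma~\ref{l:layer}(3), $B_r(v)$ contains at least $c_r=\Omega(Kb_r(x))$ happy vertices. For large $K$ they outnumber the sad ones.
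\end{proof}

\subsection{The complete classification}

Propositions~\ref{p:lowT}, \ref{p:lowU}, \ref{p:upU}, and~\ref{p:upT} together solve Problem~\ref{pm}.

\begin{theorem}\label{t:main}
For every nonempty finite set $R$ of positive integers, there is a constant $C_R$ such that:
\begin{enumerate}
\item[(1)] for all odd $n$ and $d$ with $d\le n$,
\[
\tfrac18\,T(n,d,R)~<~\hmin(n,d,R)~\le~C_R\,T(n,d,R);
\]
\item[(2)] for all integers $1\le d\le n$,
\[
\tfrac12\,U(n,d,R)~<~\mmin(n,d,R)~\le~C_R\,U(n,d,R).
\]
\end{enumerate}
\end{theorem}

In sufficiently sparse networks, only the smallest radius affects the order of magnitude.

\begin{corollary}\label{c:sparse}
If $s\ge2$, $n$ and $d$ are odd, and $n\ge d^{\rho}$, then $\hmin(n,d,R)=\Theta\big(n/d^{\lceil s/2\rceil}\big)$. If $n\ge d^{3\rho}$, then $\mmin(n,d,R)=\Theta\big(n/d^{\lceil s/2\rceil}\big)$.
\end{corollary}

\begin{proof}
In both programs, the term with $r=s$, $i=0$, and $j=\lfloor s/2\rfloor$ is at least $n/d^{\lceil s/2\rceil}$. For the upper bounds, take $x_j=n/d^j$. Then $b_r(x)=d^{\lfloor r/2\rfloor}$ for $r\ge2$. In~\eqref{e:U}, use $\max\{r,2j-i\}-(j-i)\ge\max\{r-(j-i),\,j-i\}\ge\lceil r/2\rceil$.
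\end{proof}

\section{One radius: Vertex degrees allowing approval with lowest support}\label{s:single}

For one radius, program~\eqref{e:T} can be solved explicitly. Recall $F$ and $u_k$ from~\eqref{e:F}. The sequence $u_k$ is constant once $2^k\ge2r$, so only $O(\log r)$ values of $k$ matter.

\begin{proposition}\label{p:TF}
For $r\ge2$ and $1\le d\le n$, we have $T(n,d,r)=F(n,d,r)$.
\end{proposition}

\begin{proof}
For $d=1$, both sides equal $n$. Let $d>1$, and put
\[
\lambda=\log_dn,\qquad \varphi=\log_dF=\max\Big\{1;\ 1+\frac{\lambda-3-u_k}k,\ k\ge1\Big\}.
\]
Describe a profile by $A_j=\log_d(n/x_j)$. The conditions on it are $A_0=0$, $A_1=1$, $A_r\le\lambda$, and $0\le A_j-A_{j-1}\le1$. Put $p_k=r-2-u_k$. Since $u_1=\lceil r/2\rceil-2$ and $u_{k+1}=\lceil u_k/2\rceil$,
\begin{equation}\label{e:p}
p_1=\lfloor r/2\rfloor,\qquad p_{k+1}=\psi(p_k),\qquad\text{where }\ \psi(i)=\Big\lfloor\frac{r-2+i}2\Big\rfloor .
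\end{equation}
The last family in~\eqref{e:b} consists of the pairs with $1\le i\le j\le\psi(i)$.

\smallskip
1. \emph{Lower bound.} For a profile $x$, let $b=\log_db_r(x)$ and $\mu=\log_d(x_rb_r(x))=\lambda-A_r+b$. Then $1\le b\le\mu$. We have
\[
A_{p_1}\le b,\qquad A_{p_{k+1}}-A_{p_k}\le b-1,\qquad A_r-A_{p_k}\le2+u_k .
\]
The first two inequalities follow from \eqref{e:b} and~\eqref{e:p}; the second is trivial when $p_{k+1}\le p_k$, which covers $r=2$. Adding them up gives $A_r\le b+(k-1)(b-1)+2+u_k$. Hence
\[
\lambda~=~\mu-b+A_r~\le~k(\mu-1)+3+u_k
\]
for every $k$, and so $\mu\ge\varphi$.

\smallskip
2. \emph{Upper bound.} Now let $b=\min\{\varphi,\lfloor r/2\rfloor\}\ge1$. Writing $z^+=\max\{z,0\}$, define
\[
A_j=\min\big\{\lambda;\ j;\ f_k(j),\ k\ge1\big\},\qquad f_k(j)=1+k(b-1)+(j-p_k)^+ .
\]
This sequence satisfies the conditions on a profile. We claim that
\begin{equation}\label{e:step}
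A_j\le A_i+b-1\qquad\text{for }1\le i\le j\le\psi(i).
\end{equation}
If $A_i=\lambda$, this is clear. If $A_i=i$, then $j-p_1\le(i-1)/2$ gives $A_j\le f_1(j)\le b+i-1$. If $A_i=f_k(i)$, note that $\psi$ has increments $0$ and $1$. Thus $(j-p_{k+1})^+\le(i-p_k)^+$, and $A_j\le f_{k+1}(j)\le f_k(i)+b-1$. This proves~\eqref{e:step}.

Next let $i<j$ and $2j-i\le r$. If $i=0$, then $j\le p_1$ and $A_j\le f_1(j)=b$. If $i\ge1$, then \eqref{e:step} applies to the pair $(i,j-1)$ and gives $A_j\le A_i+b$. Consequently $b_r(x)\le d^{\,b}$, and
\[
\log_d\big(x_rb_r(x)\big)~\le~\max\big\{b;\ \ \lambda-r+b;\ \ \lambda-2-u_k-(k-1)(b-1),\ k\ge1\big\}.
\]
The first term is at most $\varphi$. The second is at most $\lambda-\lceil r/2\rceil=\lambda-2-u_1\le\varphi$. If $b=\varphi$, the remaining terms are at most $\varphi$ because $\lambda-3-u_k\le k(\varphi-1)$. If $b=\lfloor r/2\rfloor$, then $b-1\ge u_1$, while $u_k\ge0$ for $k\ge2$. So these terms are at most $\lambda-2-u_1\le\varphi$.
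\end{proof}

Combining this with Theorem~\ref{t:main}, we obtain the formula announced in the introduction.

\begin{theorem}\label{t:single}
For every $r\ge2$, there is a constant $C_r$ such that for all odd $n$ and $d$ with $d\le n$,
\[
\tfrac18\,F(n,d,r)~<~\hmin(n,d,r)~\le~C_r\,F(n,d,r).
\]
\end{theorem}

For $2\le r\le6$ we have $u_k\ge u_1$ for all $k$, and therefore
\begin{equation}\label{e:small}
F(n,d,r)=\max\big\{n/d^{\lceil r/2\rceil},\ d\big\}.
\end{equation}
These two terms are the counterparts of the global and local support inequalities of~\cite{CP}. From radius $7$ on, there are further regimes between them. For example,
\[
F(n,d,7)=F(n,d,8)=\max\big\{n/d^4,\ \sqrt n/d,\ d\big\},
\]
and the middle term dominates when $n^{1/6}<d<n^{1/4}$. We now minimize over the degree.

\begin{corollary}\label{c:eta}
For fixed $r\ge2$ and odd $n$, the minimum of $\hmin(n,d,r)$ over odd $d\le n$ is $\Theta(n^{\eta(r)})$, where $\eta(r)>0$ satisfies
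\[
\begin{array}{c|cccc}
r&2&3,\,4&5,\dots,20&\ge21\\\hline
\eta(r)&1/2&1/3&1/4&<1/4
\end{array}
\]
and $\eta(r)=(1+o(1))/\log r$ as $r\to\infty$. For $r\le20$, this order is attained at $d=\Theta(n^{\eta(r)})$.
\end{corollary}

\begin{proof}
Changing $d$ by a bounded factor changes $F$ by a bounded factor. Writing $d=n^\delta$, we thus get
\[
\eta(r)=\min_{0\le\delta\le1}\max\big\{\delta;\ e_k(\delta),\ k\ge1\big\},\qquad e_k(\delta)=\delta+\frac{1-(3+u_k)\delta}k .
\]
The cases $r\le4$ follow from~\eqref{e:small}. For $r\ge5$, all $u_k\ge1$, so $\delta=1/4$ gives the value $1/4$. If $5\le r\le20$, then $u_4=1$ and $e_4\equiv1/4$. If $r\ge21$, then $u_k\ge2$ for $k\le4$, and $\delta=1/5$ gives at most $1/5+1/25<1/4$.

For $r\ge16$ and $k=\lceil\log r\rceil$, we have $u_k=1$ and $k\ge4$, so $e_k(\delta)\ge1/k$ for all $\delta$. Conversely, let $r$ be large and take $\delta=(\log r)^{-2}$. If $2^k\le(r-4)\delta$, then $e_k(\delta)\le\delta$. Otherwise $e_k(\delta)\le\delta+1/k\le\delta+1/\log((r-4)\delta)=(1+o(1))/\log r$.
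\end{proof}

These polynomial lower bounds are due to regularity. Without it, $2r$ happy vertices can win in arbitrarily large graphs. Take more than $2r$ sad paths of $r-1$ vertices each. Attach $r$ sad leaves to one end of each path, and join the other end to all the happy vertices. Each leaf sees $2r$ happy and $2r-1$ sad vertices, and the leaves form a majority.

\section{Monopolies in general graphs}\label{s:mono}

For $d=n$, the degree restriction in Problem~\ref{pm}(2) disappears. Let $\Lambda(R)$ be the minimum of $A_{3\rho}$ over the real sequences $0=A_0\le A_1\le\dots\le A_{3\rho}$ such that
\begin{equation}\label{e:LP}
A_{\max\{r,\,2j-i\}}~\ge~1+A_j-A_i\qquad\text{for all admissible }(r,i,j).
\end{equation}
Observe that \eqref{e:LP} holds automatically when $A_i\ge1$. Hence the sequence
\[
A_j=1+|\{r\in R:r\le j\}|+|\{r\in R:r<j\}|\qquad(j\ge1)
\]
is feasible. Indeed, only $i=0$ needs checking, and passing from $j$ to $\max\{r,2j\}$ increases the first count if $j<r$ and the second if $j=r$. Thus $\Lambda(R)$ is a rational number with $1\le\Lambda(R)\le2|R|+1$.

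\begin{corollary}\label{c:theta}
For every fixed $R$, the least size of a monopoly in a graph of order $n$ is $\Theta\big(n^{1-1/\Lambda(R)}\big)$. Every monopoly has more than $\frac12n^{1-1/\Lambda(R)}$ vertices.
\end{corollary}

\begin{proof}
By Theorem~\ref{t:main}, it suffices to show that $U=U(n,n,R)$ equals $n^{1-1/\Lambda}$ for $n\ge2$. An optimal sequence $A$ gives the profile $x_j=n^{1-A_j/\Lambda}$, so $U\le n^{1-1/\Lambda}<n$. Conversely, an optimal profile gives the solution $A_j=\log(n/x_j)/\log(n/U)$ of~\eqref{e:LP}, so $\Lambda\le\log n/\log(n/U)$.
\end{proof}

The next statement illustrates how the exponent depends on the arithmetic of $R$. Its first item recovers the exponent of~\cite{LPRS}.

\begin{proposition}\label{p:examples}
Let $\ell=\lfloor\log\rho\rfloor$.
\begin{enumerate}
\item[(1)] $\Lambda(\{1,2,\dots,\rho\})=\ell+2$.
\item[(2)] $\Lambda(\{1,4,16,\dots,4^{k-1}\})=2k$.
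\item[(3)] For $\rho\ge2$, $\Lambda(\{2,3,\dots,\rho\})=\ell+1+1/Z$, where $Z\ge1$ is the least number of zeros in the binary expansion of an integer in $[2^{\ell+1},2\rho]$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (1) and (2), the triple $(1,0,0)$ gives $A_1\ge1$. For every power of two $j\le\rho$, either $j$ or $2j$ belongs to $R$, so \eqref{e:LP} with $i=0$ gives $A_{2j}\ge A_j+1$. Hence $\Lambda\ge\ell+2$. The sequence $A_j=\min\{1+\lfloor\log j\rfloor,\,\ell+2\}$, $j\ge1$, is feasible, which gives equality.

For (3), put $a=A_1$. For a positive integer $m$ with $D$ binary digits, $z$ of which are zeros, let $f(m)=D+a(1-z)$. Then $f(1)=1+a$ and
\begin{equation}\label{e:digits}
f(2m+1-i)=f(m)+1-A_i\qquad(i=0,1).
\end{equation}
We claim that $A_{m+1}\ge f(m)$ for $1\le m\le2\rho$. The triple $(2,0,1)$ gives the case $m=1$. The step from $m$ to $2m+1-i\le2\rho$ follows from \eqref{e:digits} and \eqref{e:LP} with $j=m+1$ and $r=\max\{2,j-i\}$. Taking $m=2^{\ell+1}-1$ and an integer attaining $Z$, we get
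\[
A_{3\rho}~\ge~\max\{\ell+1+a,\ \ell+2-a(Z-1)\}~\ge~\ell+1+1/Z .
\]

Conversely, let $A_1=a=1/Z$, and for $j\ge2$ let $A_j$ be the maximum of $f(m)$ over $m\le\min\{j-1,2\rho\}$. Then $A_{3\rho}=\ell+1+1/Z$. Inequality \eqref{e:LP} is automatic for $i\ge2$, and follows from $A_2=1+a$ for $j\le1$. In the remaining case $i\le1$, $j\ge2$, we have $A_j=f(m)$ for some $m\le j-1$. Since $2m+1-i\le\min\{2j-i-1,\,2\rho\}$, the inequality follows from~\eqref{e:digits}.
\end{proof}

By item (2), the $k$ radii $1,4,\dots,4^{k-1}$ give the same exponent as all the radii up to $4^{k-1}$. No choice of $k$ radii does much better, as $\Lambda(R)\le2k+1$. By item (3), the exponents for $R=\{2,\dots,\rho\}$ with $\rho=2,3,4,5,6$ are $\frac35,\frac23,\frac7{10},\frac57,\frac34$.

\section{Discussion}\label{s:disc}

\subsection{Connections to related work}

\paragraph{Two-tier majority and majority domination.}
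Problem~\ref{pm}(1) with $R=\{1\}$ is the problem of Chebotarev and Peleg~\cite{CP}, whose answer is exact. It belongs to the theory of majority domination~\cite{BHHM}, where the lower bound for regular graphs goes back to Henning~\cite{Henning} and Holm~\cite{Holm}. The variant with bounded degrees is treated in~\cite{LCGKS}, and related constructions appear under the name of majority illusion in~\cite{VCG}. All these results concern radius one. A poll of radius $r$ in $G$ is a poll of radius one in the $r$th power of $G$ (cf.~\cite{FR}). However, this power is usually irregular, so the results on regular graphs do not transfer.

\paragraph{Monopolies.}
The orders $n^{1/2}$ for radius one and $n^{1-1/(\lfloor\log r\rfloor+2)}$ for the radii $1,\dots,r$ come from~\cite{LPRS}. The order $n^{3/5}$ for one even radius is due to~\cite{BBPP}, whose bounds do not settle odd radii in general; see also the survey~\cite{Peleg02}. Corollary~\ref{c:theta} applies to all these sets of radii. Layered extremal graphs and the comparison of balls of radii $j$ and $2j$ are already present in that literature, and the mutual information used here is the standard quantity of rate--distortion theory~\cite{CT}. What we add is a system of inequalities that holds in every configuration and whose solutions can all be realized up to constant factors.

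\paragraph{Local and global averages.}
Linial et al.~\cite{LPRS} ask, more generally, how small $f(V)=\sum_vf(v)$ can be for a function $f\ge0$ whose average on every polled ball is at least one. Our argument answers this for every fixed $R$. In Lemma~\ref{l:support}, choose $u\in B_r(z)$ with probability proportional to $f(u)$. Mutual information is at most the expected relative entropy with respect to any fixed distribution, here $f/f(V)$. Therefore
\[
I(v;u)~\le~I(v,z;u)~\le~\E\log\frac{f(V)}{f(B_r(z))}~\le~\log f(V)-\E\log|B_r(z)| .
\]
The proof of Proposition~\ref{p:lowU} now gives $f(V)\ge U(n,d,R)$ in graphs with degrees at most $d$. Twice the indicator of a smallest monopoly attains this order.

\subsection{Technical summary}

Up to constant factors, the size of the smallest coalition is determined by one sequence, the rate--distortion function of a random voter. Its drops force large balls (Lemma~\ref{l:growth}), and large balls won by a small coalition force further drops (Lemma~\ref{l:support}). When a majority of the votes is required, the second lemma is applied at the voter itself. When unanimity is required, it is applied along the whole optimal walk. A degree bound limits each drop, and regularity adds inequality~\eqref{e:g2} and fixes the first drop. The constructions of Section~\ref{s:char} show that no other restriction affects the order of magnitude.

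\subsection{Concluding remarks}

In the worst case, wider polls weaken the protection provided by equal degrees. Passing from radius one to radius two lowers the least support on regular graphs from about $n/4$ to order $\sqrt n$. As the radius grows further, the exponent tends to zero, but only as $1/\log r$.

Two questions are not resolved here. First, we have not determined the leading constants for $r\ge2$, and our upper bounds are not uniform in $R$. Second, Theorem~\ref{t:main} treats monopolies under an upper bound on the degrees. For monopolies in exactly regular graphs it gives only a lower bound, because the vertices added during regularization would then have to be proponents as well.

\end{document}
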